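\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}^d}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\err}{err}

\title{Transportation of Measure Regression\\ without Centred Noise}
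\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In transportation of measure regression, a covariate distribution is pushed through an unknown optimal map and then through a random optimal map, whose mean is assumed to be the identity. On the real line, nothing can be learnt about the unknown map without this centring assumption. We show that the situation is different on $\R^d$ for $d\ge2$. If the design is complete and the noise is irreducible, the regression map is identified up to a dilation and a translation, whatever the mean of the noise. Centring then serves only to fix $d+1$ numbers. Under regularity conditions, minimising the dependence between covariates and residual maps gives the rate $N^{-1/2}$, although both the map and the noise law are nonparametric. This holds even for truncated Gaussian covariates whose location varies in an arbitrarily small ball, and it makes centring testable. A consistent estimator can also be obtained from two convex programs. For centred Gaussian measures we give a geodesically convex procedure with rate $N^{-1/2}$ that needs one draw from each response.
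\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62R20, 62G20; secondary 49Q22.\\
\textbf{Keywords:} distributional regression, identifiability, Wasserstein space.

\section{Introduction}

Regression between probability distributions is needed whenever each statistical unit is itself a population, observed before and after some change. For distributions on the line, Ghodrati and Panaretos \cite{GP1} introduced the model $\nu=T_\epsilon\#(T_0\#\mu)$, where $T_0$ is an unknown optimal map and $T_\epsilon$ is a random one, and they found its minimax rate in \cite{GP2}. In \cite{GP3} they extended the model to $\R^d$. There they prove identifiability, give the rate $N^{-\beta/(2\beta+d)}$ for Fr\'echet least squares over potentials of smoothness $\beta>\max(2,d/2)$, and propose a difference-of-convex algorithm. These results rest on the centring assumption $\E T_\epsilon=\id$, and more recent proposals such as \cite{KZ} likewise specify a conditional mean. Centring prescribes an entire function, and a systematic distortion of the responses, such as an unknown miscalibration, violates it. On the line it cannot be dropped. Increasing bijections form a group, so any $T$ explains the data as well as $T_0$ does, with noise $T_\epsilon\circ T_0\circ T^{-1}$.

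In this paper we ask what the data say about $T_0$ when $d\ge2$ and the noise is not centred. Optimal maps are no longer closed under composition, and this turns out to identify the model. We characterise the maps that are compatible with the data, and show that for irreducible noise they are exactly the maps $aT_0+b$ with $a>0$ and $b\in\R^d$ (Theorem~\ref{thm:id}). Our main result is that this class can be estimated at the rate $N^{-1/2}$ (Theorem~\ref{thm:rate}). The identification argument alone does not suggest such a rate, since in our basic example it inverts a Laplace transform. The rate comes from an elliptic estimate for the way in which the residual maps vary with the covariate. We also obtain a test of centring, and a convex counterpart of the difference-of-convex objective. For centred Gaussian measures our design condition fails, and a separate argument reduces the problem to matrix balancing.

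We know of no earlier identification result for this model without centring, but several of the ingredients are established. Completeness is the usual condition in nonparametric instrumental regression \cite{NP}. Gunsilius \cite{Gun} uses Brenier maps and independence to identify a different, instrumental variable model, and Horowitz \cite{Hor} estimates a scalar transformation, up to location and scale, at the rate $N^{-1/2}$. Estimation by making residuals independent of covariates appears in \cite{Man,Moo}, and our dependence measure is that of \cite{Gre}. The passage from a linear to a nonlinear stability estimate by interpolation follows the pattern of \cite{SU}. Factorisations of diffeomorphisms into optimal maps are studied in \cite{AG}. Our question concerns the uniqueness of a factor common to a family of compositions, each of which is seen only through one pushforward.

\section{Background and Notation}

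We refer to \cite{Vil} for optimal transport. Let $\mathcal W_2(\Omega)$ be the space of probability measures on $\Omega\subseteq\R^d$ with finite second moment, with the Wasserstein distance $d_{\mathcal W}$. We write $\Pi(\mu,\nu)$ for the set of couplings and $T\#\mu$ for the image of $\mu$ under $T$. If $\mu$ is absolutely continuous, Brenier's theorem gives a $\mu$-a.e.\ unique gradient of a convex function that pushes $\mu$ to $\nu$. It induces the only optimal coupling.

We work with the class
\[
\T=\{\nabla\varphi:\ \varphi\in C^2(\R^d),\ \alpha I\preceq\nabla^2\varphi\preceq LI\text{ for some }0<\alpha\le L<\infty\},
\]
with the Borel structure of local $C^1$ convergence. Each $T\in\T$ is a diffeomorphism of $\R^d$, and $T^{-1}\in\T$. For an integer $\beta\ge3$ and $R\ge1$, let $\T_{\beta,R}$ consist of the maps $T=\nabla\varphi$ such that $\norm{T(0)}\le R$, $R^{-1}I\preceq\nabla^2\varphi\preceq RI$, and all weak partial derivatives of $\varphi$ of orders $2,\dots,\beta$ are bounded by $R$. This class is convex, and it is compact under locally uniform convergence.

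\paragraph{Notation.} The Jacobian matrix of $f$ is $Df=(\partial_jf^i)_{ij}$. The space of symmetric $d\times d$ matrices is $\Sym$, and matrices carry the Frobenius norm. An absolutely continuous measure and its density are denoted by the same letter. The Sobolev spaces $H^j$ and $W^{j,\infty}$ are taken over the interior of $\Omega$, and $H^{-j}$ is the dual of $H^j_0$. The space $L^2$ refers to Lebesgue measure on $\Omega$ unless another measure is shown. The symbol $\lesssim$ hides a constant that may depend on the model and on the classes in use, but not on $N$.

\section{The Uncentred Model and its Identifiability}

Let $\Omega\subseteq\R^d$ be closed and convex, with non-empty interior. We observe independent copies $(\mu_i,\nu_i)$, $i=1,\dots,N$, of a pair satisfying
\begin{equation}\label{model}
\nu=T_\epsilon\#(T_0\#\mu),\qquad \mu\in\mathcal W_2(\Omega),\quad T_0\in\T.
\end{equation}
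The maps need not preserve $\Omega$. Let $P$ be the law of $(\mu,\nu)$, let $P_M$ be the law of $\mu$, and let $Q=\E\mu$. The unobserved composite map and its mean are
\[
F=T_\epsilon\circ T_0,\qquad \bar F=\E F.
\]
We write $F_i$ for the composite map of the $i$th pair.

\begin{assumption}[Noise]\label{as:noise}
The map $T_\epsilon$ is a random element of $\T$, independent of $\mu$. Its Lipschitz constant is bounded by a deterministic $L$, and $\E\norm{T_\epsilon(0)}<\infty$.
\end{assumption}

\begin{assumption}[Complete design]\label{as:design}
The measure $\mu$ is almost surely absolutely continuous, and $Q$ has support $\Omega$ and finite second moment. If $f\in L^2(Q)$ and $\int f\diff\mu=0$ almost surely, then $f=0$ $Q$-a.e.
\end{assumption}

Call the noise \emph{irreducible at $x$} if no fixed subspace other than $\{0\}$ and $\R^d$ is almost surely invariant under $DF(x)$.

\begin{assumption}[Irreducibility]\label{as:irr}
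The noise is irreducible at each point of a dense subset of $\Omega$.
\end{assumption}

Call $T\in\T$ \emph{compatible} if $(\mu,S\#T\#\mu)$ has law $P$ for some random map $S$ satisfying Assumption~\ref{as:noise}, possibly with another constant $L$.

\begin{theorem}[Identifiability]\label{thm:id}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:design} hold.
\begin{enumerate}
\item[(i)] If $T\in\T$ is compatible, then almost surely
\begin{equation}\label{sym}
DT(x)\,DF(x)\ \text{is symmetric for every }x\in\Omega.
\end{equation}
When $\Omega=\R^d$, this condition is also sufficient.
\item[(ii)] If $d\ge2$ and Assumption~\ref{as:irr} holds, then $T\in\T$ is compatible if and only if $T=aT_0+b$ on $\Omega$ for some $a>0$ and $b\in\R^d$.
\end{enumerate}
\end{theorem}

If $\Omega$ is compact and the regression map is known to map $\Omega$ onto itself, then $a=1$ and $b=0$ in (ii), and no ambiguity remains.

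\begin{remark}[Examples]\label{rem:ex}
Let $\mu_*$ be a positive density on $\Omega$ with all exponential moments. Take
\begin{equation}\label{tilt}
\mu(x)\propto e^{\ip{\theta}{x}}\mu_*(x),
\end{equation}
where $\theta$ is a bounded random vector with a density. This includes Gaussians and truncated Gaussians with a random location, however little it varies. The design is complete. Indeed, if $\int f\diff\mu=0$ almost surely, the Laplace transform of $f\mu_*$ converges and vanishes on a set of positive measure. By analyticity it vanishes on an open set, so $f=0$.

The noise is irreducible at $x$ whenever the support of $DT_\epsilon(T_0(x))$ spans $\Sym$. This holds at every $x$ if $T_\epsilon(y)$ contains an independent summand $Wy$, where $W$ is an arbitrarily small random matrix with a density on $\Sym$. Two noise values can also suffice. For $T_0=\id$, take two positive definite matrices, one diagonal with distinct entries and the other with no zero entry.
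\end{remark}

\begin{remark}[Role of the assumptions]
For $d=1$, condition \eqref{sym} is empty and every $T$ is compatible. If $T_0$ and $T_\epsilon$ act coordinatewise, every coordinatewise $T$ is compatible, so irreducibility cannot be omitted. If $\mu$ is a fixed Gaussian and all maps are linear, every linear $T\in\T$ is compatible, so a design condition is also needed.

Fr\'echet least squares does not exploit Theorem~\ref{thm:id}. Take $T_0=\id$ and $T_\epsilon\in\T_{3,R}$, and let $M(T)=\frac12\E d^2_{\mathcal W}(T\#\mu,\nu)$. For $T=a\,\id+b$ the coupling $(T,F)\#\mu$ is optimal, whence $M(T)\ge M(\bar F)+\frac12\norm{T-\bar F}^2_{L^2(Q)}$. So no map of this form minimises $M$ unless $\E T_\epsilon$ has the same form on $\Omega$.
\end{remark}

\begin{remark}[Conservation laws]
For $T=\nabla\varphi$, condition \eqref{sym} is the Friedrichs--Lax condition \cite{FL} for $\varphi$ to be a convex entropy of the system $\partial_tv+\partial_sF(v)=0$. On $\R^d$, the data therefore determine the potential up to the common entropies of the random flux $F$.
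\end{remark}

\section{Statistical Analysis}\label{sec:stat}

From now on $d\ge2$. For compact $\Omega$, Theorem~\ref{thm:id} leads to the loss
\[
\err(T)=\inf_{a>0,\ b\in\R^d}\norm{aT+b-T_0}_{L^2}.
\]
To obtain a rate we add two conditions.

\begin{assumption}[Smoothness]\label{as:smooth}
The set $\Omega$ is compact with $C^\infty$ boundary. For a known integer $\beta>d/2+6$ and a known $R$, we have $T_0\in\T_{\beta,R}$ and, almost surely, $T_\epsilon\in\T_{\beta,R}$ and $\norm{\log\mu}_{W^{\beta,\infty}}\le R$.
\end{assumption}

\begin{assumption}[Non-degeneracy]\label{as:nondeg}
At every $x\in\Omega$, including boundary points, the noise is irreducible and the random vector $\nabla\log\mu(x)$ has a nonsingular covariance matrix.
\end{assumption}

For the design \eqref{tilt}, this covariance matrix is that of $\theta$, so it is nonsingular.

Call $T\in\T_{\beta,R}$ \emph{admissible} if there are residual maps $S_1,\dots,S_N\in\T_{\beta,R}$ with $S_i\#T\#\mu_i=\nu_i$. By Brenier's theorem, the fitted composite maps
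\[
G_i(T)=(S_i\circ T)|_\Omega
\]
are determined by $T$ and the data. The true map is admissible, with $G_i(T_0)=F_i$. Every admissible map fits the data exactly, and we choose among them by making $G_i(T)$ as nearly independent of $\mu_i$ as possible. Form the $N\times N$ matrices
\[
\mathsf K_{ij}=\exp\ip{\mu_i}{\mu_j}_{L^2},\qquad
\mathsf L_{ij}(T)=\exp\ip{G_i(T)}{G_j(T)}_{H^1},\qquad
\mathsf C=I-N^{-1}\mathbf 1\mathbf 1^\top,
\]
and the Hilbert--Schmidt dependence measure \cite{Gre}
\[
\mathcal D_N(T)=N^{-1}\big\{\tr(\mathsf K\mathsf C\,\mathsf L(T)\,\mathsf C)\big\}^{1/2}.
\]
Let $\hat T_N$ be any admissible map for which $\mathcal D_N$ is within $N^{-1/2}$ of its infimum over admissible maps. If the choice is not measurable, probabilities below are outer probabilities.

\begin{theorem}[Rate of Convergence]\label{thm:rate}
Let $d\ge2$, and suppose that Assumptions~\ref{as:noise}, \ref{as:design}, \ref{as:smooth} and~\ref{as:nondeg} hold. Then
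\[
\err(\hat T_N)=\OP(N^{-1/2}),\qquad
\max_{1\le i\le N}\norm{G_i(\hat T_N)-F_i}_{L^2}=\OP(N^{-1/2}).
\]
\end{theorem}

The second statement involves no normalisation. It recovers the map that actually carried each $\mu_i$ to $\nu_i$, which in general is not the optimal map between them.

Let $\Delta=\min_{a\in\R,\,b\in\R^d}\norm{\bar F-aT_0-b}_{L^2}$. Then $\Delta=0$ exactly when $\E T_\epsilon(y)=ay+b$ on $T_0(\Omega)$, necessarily with $a>0$. Equivalently, some compatible map has noise that is centred on the set where it acts. Define $\Delta_N$ in the same way, with $N^{-1}\sum_iG_i(\hat T_N)$ and $\hat T_N$ in place of $\bar F$ and $T_0$.

\begin{corollary}[Centring is testable]\label{cor:test}
Under the assumptions of Theorem~\ref{thm:rate}, $\Delta_N=\Delta+\OP(N^{-1/2})$. The test that rejects when $\Delta_N>N^{-1/2}\log N$ has rejection probability tending to $0$ if $\Delta=0$ and to $1$ if $\Delta>0$.
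\end{corollary}

\begin{remark}[Scope]
Theorem~\ref{thm:rate} gives a faster rate than the bound in \cite{GP3} and does without centring, but it asks more of the design, the smoothness and the variability of the noise. Its constant comes from a compactness argument and depends on $P$. We claim neither uniformity over designs nor a matching lower bound, and we have not optimised the condition on $\beta$.
\end{remark}

\section{Computation}

The criterion $\mathcal D_N$ need not be convex. We now give a convex procedure, for which we prove consistency only. Put
\[
h(T)=\E\max_{\pi\in\Pi(\mu,\nu)}\int\ip{T(x)}{y}\diff\pi(x,y).
\]
The difference-of-convex decomposition in \cite{GP3} expresses $M(T)$, up to a constant, as $\frac12\norm{T}^2_{L^2(Q)}-h(T)$. In the uncentred model, $h$ enters with the opposite sign. Define
\[
J(T)=h(T)-\int\ip{T}{\bar F}\diff Q.
\]
This is the expected Monge gap \cite{UC} of the unobserved map $F\circ T^{-1}$ relative to $T\#\mu$, for the cost $\frac12\norm{x-y}^2$. It can be estimated because the mean of $\nu$ has conditional expectation $\int\bar F\diff\mu$ given $\mu$.

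\medskip\noindent\textbf{Algorithm 1} (two convex programs).
\begin{enumerate}
\item Among the $R^2$-Lipschitz maps $f:\Omega\to\R^d$ with $\norm{f(x)}\le R+R^2(1+\norm x)$, let $\tilde F_N$ minimise
\[
\frac1N\sum_{i=1}^N\Big\lVert\int y\diff\nu_i(y)-\int f\diff\mu_i\Big\rVert^2.
\]
\item Let $\tilde T_N$ minimise, over $T\in\T_{3,R}$,
\[
\frac1N\sum_{i=1}^N\Big\{\max_{\pi\in\Pi(\mu_i,\nu_i)}\int\ip{T(x)}{y}\diff\pi(x,y)-\int\ip{T}{\tilde F_N}\diff\mu_i\Big\}.
\]
\end{enumerate}

\begin{theorem}\label{thm:convex}
Let $d\ge2$ and let $\Omega$ be compact. Suppose that Assumptions~\ref{as:noise}--\ref{as:irr} hold and that $T_0,T_\epsilon\in\T_{3,R}$. Then $J$ is convex and non-negative on $\T$, and it vanishes exactly at the compatible maps. Moreover, $\err(\tilde T_N)\to0$ almost surely.
\end{theorem}

\section{Gaussian Case}

Let $\mu_i=\mathcal N(0,M_i)$, and let $T_0$ and the noise maps $S_i$ be positive definite matrices. Then $\nu_i=\mathcal N(0,\Sigma_i)$, where
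\[
\Sigma_i=B_iM_iB_i^\top,\qquad B_i=S_iT_0.
\]
We place no condition on $\E S_i$. The design is not complete, since every covariate annihilates all odd functions. We fix the scale by taking $T_0$ in
\[
\Theta=\{T\in\Sym:\ R^{-1}I\preceq T\preceq RI,\ \det T=1\}.
\]

\begin{assumption}\label{as:gauss}
The pairs $(M_i,S_i)$ are independent copies of $(M,S)$, where $M$ and $S$ are independent, bounded and positive definite. The support of $M$ spans $\Sym$. No fixed subspace other than $\{0\}$ and $\R^d$ is almost surely invariant under $B=ST_0$.
\end{assumption}

We have $\E[\Sigma\mid M]=\mathcal L(M)$, where $\mathcal L(X)=\E[BXB^\top]$.

\medskip\noindent\textbf{Algorithm 2} (regression and balancing).
\begin{enumerate}
\item Let $\hat{\mathcal L}$ minimise $\sum_i\norm{\Sigma_i-\mathcal L'(M_i)}^2$ over the convex cone of operators on $\Sym$ of the form $\mathcal L'(X)=\sum_kC_kXC_k^\top$.
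\item Let $\hat T_N$ minimise $\hat\Lambda(T)=\tr\{T\hat{\mathcal L}(T^{-1})\}$ over $\Theta$.
\end{enumerate}

The first step is a semidefinite program. The second minimises a sum of squared norms over a similarity orbit, as in matrix balancing \cite{Osb} and in the theory of Kempf and Ness \cite{KN}.

\begin{theorem}[Gaussian Case]\label{thm:gauss}
Under Assumption~\ref{as:gauss}, the law of $(M,\Sigma)$ determines $T_0\in\Theta$, and $\norm{\hat T_N-T_0}=\OP(N^{-1/2})$. The same rate holds if $\Sigma_i$ is replaced by $Y_iY_i^\top$, where $Y_i$ is a single draw from $\nu_i$. The second step is geodesically convex for the affine-invariant metric, so all its local minimisers are global.
\end{theorem}

\section{Proofs}

We begin with a strong convexity inequality of the kind used for variance inequalities and stability bounds in \cite{Che,MBNW}.

\begin{lemma}\label{lem:mono}
Let $T,S,S_0\in\T$, with $S_0$ being $L$-Lipschitz. Put $F=S_0\circ T_0$ and $G=S\circ T$. If $\mu\in\mathcal W_2(\Omega)$ and $F\#\mu=G\#\mu$, then
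\[
\norm{G-F}^2_{L^2(\mu)}\le2L\int\ip{T-T_0}{G-F}\diff\mu.
\]
In particular, $\norm{G-F}_{L^2(\mu)}\le2L\norm{T-T_0}_{L^2(\mu)}$.
\end{lemma}

\begin{proof}
Write $S_0^{-1}=\nabla\psi_0$ and $S^{-1}=\nabla\psi$. Both potentials are convex with quadratic growth, and $\psi_0$ is $L^{-1}$-strongly convex. Since $\nabla\psi_0\circ F=T_0$ and $\nabla\psi\circ G=T$,
\[
\psi_0(G)-\psi_0(F)\ge\ip{T_0}{G-F}+\tfrac1{2L}\norm{G-F}^2,\qquad
\psi(F)-\psi(G)\ge\ip{T}{F-G}.
\]
Both left-hand sides have $\mu$-integral zero. Add the inequalities and integrate.
\end{proof}

Throughout this section, $A=DT_0$ and $B=DF$. The matrix
\[
\Gamma=AB=B^\top A=A\,(DT_\epsilon\circ T_0)\,A
\]
is symmetric and positive definite. If the noise is irreducible at $x$, then
\begin{equation}\label{schur}
\{U\in\Sym:\ UB(x)=B(x)^\top U\text{ almost surely}\}=\R A(x).
\end{equation}
Indeed, for such a $U$ we have $A^{-1}UB=A^{-1}B^\top U=BA^{-1}U$. The matrix $A^{-1}U$ is diagonalisable over $\R$, and its eigenspaces are invariant under $B$. Hence it is scalar.

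\begin{lemma}\label{lem:rigid}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:design} hold. Let $T\in\T$ be such that, almost surely, $DT\,DF$ is symmetric $\mu$-a.e. Then \eqref{sym} holds almost surely. If also $d\ge2$ and Assumption~\ref{as:irr} holds, then $T=aT_0+b$ on $\Omega$ with $a>0$.
\end{lemma}

\begin{proof}
By independence, $\E\int\norm{DT\,B-B^\top DT}\diff Q=0$. The integrand is continuous and $Q$ has support $\Omega$, which gives \eqref{sym}.

Under the further assumptions, \eqref{schur} and continuity give $DT=\lambda A$ on $\Omega$ for a positive function $\lambda$. So $f=T\circ T_0^{-1}$ has a scalar Jacobian on the image under $T_0$ of the interior of $\Omega$, which is open and connected. On any box in that set, $f^j$ depends only on $y_j$, and $\partial_1f^1(y_1)=\partial_2f^2(y_2)$. Thus the scalar is locally constant, hence constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
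Let $T$ be compatible, with noise $S$. Glue the two representations along their common marginal $P$. This gives $(\mu,T_\epsilon,S)$ on one probability space such that $F\#\mu=G\#\mu$ almost surely, where $G=S\circ T$. Each of $F|_\Omega$ and $G|_\Omega$ is independent of $\mu$, and this is the only independence we use.

Equal measures have equal means, so $\int F\diff\mu=\int G\diff\mu$. Conditioning on $\mu$ gives $\int(\bar G-\bar F)\diff\mu=0$ almost surely, where $\bar G=\E G$. The maps $\bar F$ and $\bar G$ are Lipschitz and so belong to $L^2(Q)$. By completeness they agree $Q$-a.e. Taking expectations in Lemma~\ref{lem:mono} gives
\[
\E\norm{G-F}^2_{L^2(\mu)}\le2L\int\ip{T-T_0}{\bar G-\bar F}\diff Q=0.
\]
The derivatives of two $C^1$ maps agree almost everywhere on the set where the maps agree. Since $\mu$ is absolutely continuous, $DF=DG$ $\mu$-a.e. Now $DT\,DG=DT\,(DS\circ T)\,DT$ is symmetric, so Lemma~\ref{lem:rigid} proves necessity in both (i) and (ii).

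For sufficiency in (ii), take $S(y)=T_\epsilon((y-b)/a)$. For sufficiency in (i), take $S=F\circ T^{-1}$. The matrix $DS\circ T=DF\,(DT)^{-1}$ is symmetric by \eqref{sym}, so $S$ is a gradient. Moreover, $(DT)^{1/2}(DS\circ T)(DT)^{1/2}$ is similar to $DF$, and hence to $A^{1/2}(DT_\epsilon\circ T_0)A^{1/2}$. Therefore $DS$ lies between two positive multiples of $I$, the upper one deterministic. Thus $S$ satisfies Assumption~\ref{as:noise}.
\end{proof}

From here to the end of the proof of Corollary~\ref{cor:test}, the assumptions of Theorem~\ref{thm:rate} are in force. We restate the results from analysis that we need. Part (a) is \cite[Theorems 4.16 and 4.18]{McL} combined with the energy estimate. Part (b) is the inequality of Ne\v cas; see \cite[Section 2]{AmG}. Part (c) can be found in \cite[Chapters 4--6]{AF}.

\begin{theorem}\label{thm:facts}
On a bounded connected domain with smooth boundary, the following hold.
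\begin{enumerate}
\item[(a)] Let $j\ge1$, and let $\mathsf a\in W^{j,\infty}$ be a uniformly positive definite symmetric matrix field. If $p\in H^1$ satisfies
$\int\ip{\mathsf a\nabla p}{\nabla f}=\int\ip{g}{\nabla f}+\int g_0f$ for all $f\in H^1$, then
\[
\norm{\nabla p}_{H^j}\lesssim\norm g_{H^j}+\norm{g_0}_{H^{j-1}}.
\]
The constant depends on $\mathsf a$ only through its norm and its ellipticity constant.
\item[(b)] For $j\in\{0,1\}$ and $f\in H^{-j}$, we have $\inf_{c\in\R}\norm{f-c}_{H^{-j}}\lesssim\norm{\nabla f}_{H^{-j-1}}$.
\item[(c)] For $0\le j\le m$, we have $\norm f_{H^j}\lesssim\norm f_{L^2}^{1-j/m}\norm f_{H^m}^{j/m}$. If $k>d/2+1$, then $\norm f_{C^1}\lesssim\norm f_{H^k}$, and the embedding of $H^k$ in $H^1$ is Hilbert--Schmidt.
\end{enumerate}
\end{theorem}

Set $m=\beta-2$ and $k=\lfloor d/2\rfloor+2$. Then $m\ge k+3$, and therefore
\begin{equation}\label{gamma}
1+\gamma:=\Big(2-\frac{k+1}m\Big)\Big(1-\frac1m\Big)=2-\frac{k+3}m+\frac{k+1}{m^2}>1.
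\end{equation}
Let $\Z$ be the support of the law of $z=(\mu,F|_\Omega)$ in $C^2\times C^2$. It is compact, and by independence it is the product of the two marginal supports. It is also a compact subset of the Hilbert space $L^2\oplus H^1$, with the same topology. The fields $\mu,A,B,\Gamma$ and their inverses are bounded in $W^{m,\infty}$, uniformly on $\Z$. Fix $\mu_0$ in the support of $P_M$.

We now define the linearisation of the fitted composite map. For $z\in\Z$ and a vector field $u\in L^2$, the Lax--Milgram theorem gives a unique $p\in H^1$ of mean zero such that
\[
\int\ip{\Gamma^{-1}\nabla p}{\nabla f}\diff\mu=\int\ip{A^{-1}u}{\nabla f}\diff\mu\qquad\text{for all }f\in H^1.
\]
The field $w=w_z(u):=A^{-1}u-\Gamma^{-1}\nabla p$ is linear in $u$ and satisfies
\begin{equation}\label{w}
\Gamma w=B^\top u-\nabla p,\qquad\int\ip{w}{\nabla f}\diff\mu=0\quad\text{for all }f\in H^1.
\end{equation}
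The energy estimate, applied to one equation and to the difference of two, and Theorem~\ref{thm:facts}(a) give
\begin{equation}\label{wbound}
\begin{gathered}
\norm{w_z(u)}_{L^2}\lesssim\norm u_{L^2},\qquad
\norm{w_z(u)}_{H^m}\lesssim\norm u_{H^m},\\
\norm{w_z(u)-w_{z'}(u)}_{L^2}\lesssim\norm{z-z'}_{C^2}\norm u_{L^2}.
\end{gathered}
\end{equation}

\begin{lemma}[Expansion]\label{lem:exp}
Fix $R'\ge1$. Let $z=(\mu,F)\in\Z$, where $F=S_0\circ T_0$ with $S_0\in\T_{\beta,R}$. Let $T,S\in\T_{\beta,R'}$, and suppose that $G=S\circ T$ satisfies $G\#\mu=F\#\mu$. With $u=T-T_0$ and $\delta=\norm u_{L^2}$,
\[
\norm{G-F-Bw_z(u)}_{H^1}+\norm{G-F}^2_{H^1}\lesssim\delta^{1+\gamma}.
\]
\end{lemma}

\begin{proof}
Note that $\delta\lesssim1$. The diffeomorphism $\sigma=F^{-1}\circ G$ preserves orientation and preserves $\mu$, so it preserves $\Omega$ and $\partial\Omega$. Put $\zeta=\sigma-\id$. The chain rule gives $\norm\zeta_{W^{m,\infty}}\lesssim1$, and Lemma~\ref{lem:mono} gives $\norm\zeta_{L^2}\lesssim\norm{G-F}_{L^2}\lesssim\delta$. By Theorem~\ref{thm:facts}(c),
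\[
\eta:=\norm\zeta_{C^1}\big(\norm\zeta_{H^1}+\delta\big)\lesssim\delta^{2-(k+1)/m}.
\]
We show that $\zeta$ solves \eqref{w} up to errors of order $\eta$.

Expanding the identity $\mu(x+\zeta)\det(I+D\zeta)=\mu(x)$ gives $|\dv(\mu\zeta)|\lesssim\norm\zeta^2+\norm{D\zeta}^2$ pointwise. For $x\in\partial\Omega$, the point $x+\zeta(x)$ also lies on the smooth boundary, so the normal component of $\zeta(x)$ is $O(\norm{\zeta(x)}^2)$. Subtract the mean of $f$, integrate by parts, and use the trace and Poincar\'e inequalities. This gives
\begin{equation}\label{approxdiv}
\Big|\int\ip{\zeta}{\nabla f}\diff\mu\Big|\lesssim\eta\norm{\nabla f}_{L^2}\qquad\text{for all }f\in H^1.
\end{equation}

Next let $q=(\psi-\psi_0)\circ G$, with the potentials from Lemma~\ref{lem:mono}. Since $G=S_0\circ T_0\circ\sigma$, we have $\nabla q=DG^\top(T-T_0\circ\sigma)$. Here $DG=B+O(\norm\zeta_{C^1})$ and $T-T_0\circ\sigma=u-A\zeta+O(\norm\zeta^2)$. Hence
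\[
\Gamma\zeta=B^\top u-\nabla q+e,\qquad\norm e_{L^2}\lesssim\eta.
\]
Subtracting \eqref{w} gives $\Gamma(\zeta-w)=\nabla(p-q)+e$. Take the $L^2(\mu)$ inner product with $\zeta-w$, and use \eqref{w} and \eqref{approxdiv} with $f=p-q$:
\[
\norm{\zeta-w}_{L^2}^2\lesssim\eta\norm{\nabla(p-q)}_{L^2}+\eta\norm{\zeta-w}_{L^2}
\lesssim\eta\norm{\zeta-w}_{L^2}+\eta^2.
\]
Thus $\norm{\zeta-w}_{L^2}\lesssim\eta$. As $G-F=B\zeta+O(\norm\zeta^2)$, the field $G-F-Bw$ is $O(\eta)$ in $L^2$. It is $O(1)$ in $H^m$ by \eqref{wbound}, so interpolation and \eqref{gamma} bound its $H^1$ norm as claimed. Interpolation also gives $\norm{G-F}_{H^1}^2\lesssim\delta^{2(1-1/m)}\lesssim\delta^{1+\gamma}$.
\end{proof}

The field $w_z(u)$ need not be smoother than $u$, but its variation with the covariate gains a derivative. For $z=(\mu,F)$, define
\[
V_zu=B\big\{w_{(\mu,F)}(u)-w_{(\mu_0,F)}(u)\big\}.
\]

\begin{lemma}\label{lem:V}
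The map $z\mapsto V_z$ is continuous from $\Z$ into the space of bounded operators from $L^2$ to $H^1$, with the operator norm. Moreover,
\begin{equation}\label{score}
\big\lVert\ip{w_{(\mu_0,F)}(u)}{\nabla\log(\mu/\mu_0)}\big\rVert_{L^2}\lesssim\norm{V_zu}_{H^1}.
\end{equation}
\end{lemma}

\begin{proof}
Write $w=w_{(\mu,F)}(u)$ and $w_0=w_{(\mu_0,F)}(u)$. By \eqref{w}, $w-w_0=\Gamma^{-1}\nabla q$ for some $q\in H^1$. Testing the equation for $w_0$ against $f\mu/\mu_0$ gives
\[
\int\ip{w_0}{\nabla f}\diff\mu=-\int f\ip{w_0}{\nabla\log(\mu/\mu_0)}\diff\mu.
\]
So, with $\mathsf a=\mu\Gamma^{-1}$ and $g_0=\mu\ip{w_0}{\nabla\log(\mu/\mu_0)}$,
\begin{equation}\label{qeq}
\int\ip{\mathsf a\nabla q}{\nabla f}\diff x=\int g_0f\diff x\qquad\text{for all }f\in H^1.
\end{equation}
Theorem~\ref{thm:facts}(a) with $j=1$ gives $\norm{\nabla q}_{H^1}\lesssim\norm u_{L^2}$. Since $V_zu=A^{-1}\nabla q$, the operator $V_z$ is bounded.

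Use primes for the same objects at a second point $z'$. The difference $q-q'$ solves the equation of Theorem~\ref{thm:facts}(a) with data $(\mathsf a'-\mathsf a)\nabla q'$ and $g_0-g_0'$. By \eqref{wbound}, $\norm{\nabla(q-q')}_{H^1}\lesssim\norm{z-z'}_{C^2}\norm u_{L^2}$, which proves continuity. Finally, \eqref{qeq} gives $g_0=-\dv(\mathsf a\nabla q)$, and \eqref{score} follows.
\end{proof}

Let $\G$ be the closed subspace of vector fields in $L^2$ that have a symmetric distributional Jacobian and are orthogonal to $T_0$ and to the constant fields. The next lemma is an inequality of Korn type, and it is where $d\ge2$ enters the linear analysis.

\begin{lemma}\label{lem:korn}
There are finitely many maps $F^{(1)},\dots,F^{(r)}$ in the support of $F$ such that
\[
\norm u_{L^2}\lesssim\sum_{s=1}^r\norm{w_{(\mu_0,F^{(s)})}(u)}_{L^2}\qquad\text{for all }u\in\G.
\]
\end{lemma}

\begin{proof}
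Fix $x\in\Omega$. By \eqref{schur}, the linear maps $U\mapsto B(x)^\top U-UB(x)$ on $\Sym$, with $F$ ranging over its support, have common kernel $\R A(x)$. Finitely many of them already have this common kernel. The same choice works near $x$, because rank is lower semicontinuous and $A$ always lies in the kernel. By compactness of $\Omega$, there are $F^{(1)},\dots,F^{(r)}$, with Jacobians $B_s$, such that
\[
\mathcal C(x):U\mapsto\big(B_s(x)^\top U-UB_s(x)\big)_{s\le r}
\]
has kernel $\R A(x)$ for every $x\in\Omega$. Its rank is constant, so its Moore--Penrose inverse $\mathcal C^+$ is $C^2$ on $\Omega$. Multiplication by a $C^2$ function is bounded on $H^{-1}$ and on $H^{-2}$.

Let $u\in\G$, let $U=Du\in H^{-1}$, and let $\tau$ be the sum in the statement. The Jacobian of $B^\top u$ is $B^\top U+\sum_ju^j\nabla^2F^j$. Differentiate the identity $B^\top u=\Gamma w+\nabla p$ and take antisymmetric parts. The Hessians drop out, and we obtain $\norm{\mathcal CU}_{H^{-1}}\lesssim\tau$. Therefore
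\[
U=\lambda A+\mathcal E,\qquad\lambda=\frac{\ip UA}{\norm A^2}\in H^{-1},\qquad
\mathcal E=\mathcal C^+\mathcal CU,\qquad\norm{\mathcal E}_{H^{-1}}\lesssim\tau.
\]
Since $U$ is a Jacobian, $\partial_lU_{ij}=\partial_jU_{il}$, and the same holds for $A$. Hence
\[
A_{ij}\partial_l\lambda-A_{il}\partial_j\lambda=\partial_j\mathcal E_{il}-\partial_l\mathcal E_{ij}.
\]
Multiply by $(A^{-1})_{ji}$ and sum over $i$ and $j$. The left-hand side becomes $(d-1)\partial_l\lambda$, so $\norm{\nabla\lambda}_{H^{-2}}\lesssim\tau$. By Theorem~\ref{thm:facts}(b), $\norm{\lambda-a}_{H^{-1}}\lesssim\tau$ for some $a\in\R$. It follows that $\norm{D(u-aT_0)}_{H^{-1}}\lesssim\tau$. A second application gives $\norm{u-aT_0-b}_{L^2}\lesssim\tau$ for some $b\in\R^d$. Since $u$ is orthogonal to $aT_0+b$, the lemma follows.
\end{proof}

For $g$ in a separable Hilbert space $\mathcal H$, let $\Phi(g)=(g^{\otimes n}/\sqrt{n!})_{n\ge0}\in\bigoplus_n\mathcal H^{\otimes n}$. This map and its first two derivatives are bounded on bounded sets. We have $\ip{\Phi(g)}{\Phi(g')}=e^{\ip g{g'}}$, and differentiation gives
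\begin{equation}\label{fock}
\ip{D\Phi(g)v}{D\Phi(g')v'}=e^{\ip g{g'}}\big\{\ip v{v'}+\ip v{g'}\ip g{v'}\big\}.
\end{equation}
The kernel is universal \cite{CS}: for a finite signed measure $\pi$ on a compact subset of $\mathcal H$,
\begin{equation}\label{univ}
\iint e^{\ip g{g'}}\diff\pi(g)\diff\pi(g')=\Big\lVert\int\Phi\diff\pi\Big\rVert^2>0\quad\text{unless }\pi=0.
\end{equation}
Indeed, if $\int\Phi\diff\pi=0$, then $\pi$ annihilates all polynomials in continuous linear functionals, and the Stone--Weierstrass theorem applies. We apply $\Phi$ to densities in $L^2$ and to maps in $H^1$. Then $\mathcal D_N(T)=\norm{\Psi_N(T)}$, where
\[
\Psi_N(T)=\frac1N\sum_{i=1}^NX_i\otimes\Phi(G_i(T)),\qquad X_i=\Phi(\mu_i)-\frac1N\sum_{j=1}^N\Phi(\mu_j).
\]
By Lemma~\ref{lem:V}, the formula
\[
\K u=\E\big[\{\Phi(\mu)-\E\Phi(\mu)\}\otimes D\Phi(F)V_zu\big]
\]
defines a bounded operator on $L^2$. The main step is to bound it from below.

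\begin{lemma}[Coercivity]\label{lem:coer}
There is $c>0$ such that $\norm{\K u}\ge c\norm u_{L^2}$ for all $u\in\G$.
\end{lemma}

\begin{proof}
Put $\tilde V_{(\mu,F)}=V_{(\mu,F)}-\int V_{(\mu',F)}\diff P_M(\mu')$. By independence,
\begin{equation}\label{Kalt}
\K u=\E\big[\Phi(\mu)\otimes D\Phi(F)\tilde V_zu\big].
\end{equation}

\emph{Step 1: $\K$ is injective on $\G$.} Let $u\in\G$ satisfy $\K u=0$. Write $\E_F$ for the expectation over $F$ alone, and set
\[
\xi_\mu=\E_F[Bw_{(\mu,F)}(u)],\qquad\bar\xi=\int\xi_\mu\diff P_M(\mu).
\]
Both lie in $L^2$, and $\xi_\mu-\bar\xi=\E_F\tilde V_zu$ is a continuous $H^1$-valued function of $\mu$. The component of degree one of $D\Phi(F)v$ is $v$. So \eqref{Kalt} gives $\int\Phi(\mu)\otimes(\xi_\mu-\bar\xi)\diff P_M=0$. Applying \eqref{univ} to the signed measures $\ip{\xi_\mu-\bar\xi}{v}_{H^1}\diff P_M(\mu)$, for $v\in H^1$, shows that $\xi_\mu=\bar\xi$ on the support of $P_M$.

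Taking for $f$ in \eqref{w} the coordinates of $F$ gives $\int Bw_z(u)\diff\mu=0$. Hence $\int\bar\xi\diff\mu=0$ almost surely, and $\bar\xi=0$ by completeness. Using \eqref{w} again,
\[
0=\int\ip u{\xi_\mu}\diff\mu=\E_F\int\ip{B^\top u}{w_z(u)}\diff\mu=\E_F\int\ip{\Gamma w_z(u)}{w_z(u)}\diff\mu.
\]
By the continuity in \eqref{wbound}, $w_z(u)=0$ for all $z\in\Z$. Lemma~\ref{lem:korn} gives $u=0$.

\emph{Step 2: the lower bound.} Suppose that $u_n\in\G$, $\norm{u_n}_{L^2}=1$ and $\K u_n\to0$. By Step 1, every weak limit point of $(u_n)$ is zero, so $u_n\to0$ weakly. The functions $v_n(z)=\tilde V_zu_n$ from $\Z$ to $H^1$ are uniformly bounded and equicontinuous, by Lemma~\ref{lem:V}. For each $z$, they tend weakly to zero. Let $z'=(\mu',F')$ be an independent copy of $z$. By \eqref{fock} and \eqref{Kalt},
\[
\norm{\K u_n}^2=\E\Big[e^{\ip z{z'}}\big\{\ip{v_n(z)}{v_n(z')}+\ip{v_n(z)}{F'}\ip F{v_n(z')}\big\}\Big],
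\]
where $\ip z{z'}$ is taken in $L^2\oplus H^1$ and the other inner products in $H^1$.

The contribution of the second term tends to zero by dominated convergence. By the Arzel\`a--Ascoli theorem, along a subsequence $\ip{v_n(z)}{v_n(z')}$ converges uniformly to a continuous positive semidefinite kernel $\kappa$, and $\E[e^{\ip z{z'}}\kappa(z,z')]=0$. Mercer's theorem gives a uniformly convergent expansion $\kappa(z,z')=\sum_le_l(z)e_l(z')$ on $\Z\times\Z$, with continuous $e_l$. By \eqref{univ}, each term $\E[e^{\ip z{z'}}e_l(z)e_l(z')]$ is positive unless $e_l=0$. Hence $\kappa=0$, and $\norm{v_n(z)}_{H^1}\to0$ for every $z\in\Z$.

Since $V_{(\mu,F)}=\tilde V_{(\mu,F)}-\tilde V_{(\mu_0,F)}$, we get $V_zu_n\to0$ in $H^1$ for every $z\in\Z$. By Assumption~\ref{as:nondeg}, at each $x$ the vectors $\nabla\log(\mu/\mu_0)(x)$ span $\R^d$ as $\mu$ ranges over the support of $P_M$. By compactness of $\Omega$, finitely many such measures $\mu^{(l)}$ satisfy
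\[
\sum_l\ip{y}{\nabla\log(\mu^{(l)}/\mu_0)(x)}^2\gtrsim\norm y^2\qquad\text{for all }x\in\Omega,\ y\in\R^d.
\]
So \eqref{score} gives $w_{(\mu_0,F)}(u_n)\to0$ in $L^2$ for every $F$ in the support. Lemma~\ref{lem:korn} now gives $\norm{u_n}_{L^2}\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The empirical cross-covariance of two independent bounded random elements of separable Hilbert spaces is $\OP(N^{-1/2})$, by a second moment computation, and it tends to zero almost surely. This applies to $\Psi_N(T_0)$. Since
\begin{equation}\label{basic}
\norm{\Psi_N(\hat T_N)}\le\norm{\Psi_N(T_0)}+N^{-1/2},
\end{equation}
the same two conclusions hold for $\Psi_N(\hat T_N)$.

\emph{Step 1: consistency.} Let $\hat S_i$ be residual maps for $\hat T_N$. Work on the almost sure event where $\Psi_N(\hat T_N)\to0$ and the empirical law of $(\mu_i,T_{\epsilon_i})$ converges weakly to the true law. By compactness, every subsequence has a further subsequence along which $\hat T_N$ converges to some $T\in\T_{\beta,R}$, and the empirical law of $(\mu_i,T_{\epsilon_i},\hat S_i)$ converges to the law of a triple $(\mu,T_\epsilon,S)$.

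The distance $d_{\mathcal W}(S\#T\#\mu,T_\epsilon\#T_0\#\mu)$ and the map $G=(S\circ T)|_\Omega\in H^1$ depend continuously on $(T,\mu,T_\epsilon,S)$. So in the limit $G\#\mu=F\#\mu$ almost surely, and
\[
\E[\Phi(\mu)\otimes\Phi(G)]=\E\Phi(\mu)\otimes\E\Phi(G).
\]
Apply \eqref{univ} in $L^2\oplus H^1$ to the difference between the joint law of $(\mu,G)$ and the product of its marginals. It shows that $G$ is independent of $\mu$. The proof of Theorem~\ref{thm:id} now gives $T=aT_0+b$ on $\Omega$, and necessarily $R^{-2}\le a\le R^2$.

Let $a_NT_0+b_N$ be the $L^2$ projection of $\hat T_N$ on the span of $T_0$ and the constant fields. The coefficients are bounded, and almost surely $a_N\ge R^{-2}/2$ for all large $N$. For such $N$, put
\[
T_N^*=(\hat T_N-b_N)/a_N,\qquad S_i^*(y)=\hat S_i(a_Ny+b_N),\qquad u_N=T_N^*-T_0.
\]
Then $T_N^*,S_i^*\in\T_{\beta,R'}$ for a deterministic $R'$, and $S_i^*\circ T_N^*=G_i(\hat T_N)$ on $\Omega$. Moreover, $u_N\in\G$, $\norm{u_N}_{H^m}\lesssim1$, and $\delta_N:=\norm{u_N}_{L^2}\to0$ almost surely.

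\emph{Step 2: the rate.} Define $W_Fu=D\Phi(F)[Bw_{(\mu_0,F)}(u)]$ and $z_i=(\mu_i,F_i)$. Lemma~\ref{lem:exp} and Taylor's formula for $\Phi$ give
\begin{equation}\label{decomp}
\Psi_N(\hat T_N)=\Psi_N(T_0)+\K_Nu_N+\mathcal R_Nu_N+O(\delta_N^{1+\gamma}),
\end{equation}
where
\[
\K_Nu=\frac1N\sum_{i=1}^NX_i\otimes D\Phi(F_i)V_{z_i}u,\qquad
\mathcal R_Nu=\frac1N\sum_{i=1}^NX_i\otimes W_{F_i}u.
\]
By Lemma~\ref{lem:V}, the operators $D\Phi(F)V_z$ on $L^2$ depend norm-continuously on $z$ in a compact set. The strong law in separable Banach spaces therefore gives $\K_N\to\K$ in operator norm, almost surely.

By \eqref{wbound} and Theorem~\ref{thm:facts}(c), the operators $W_F$ on $H^m$ have uniformly bounded Hilbert--Schmidt norms. They are measurable in $F$, because $F\mapsto W_Fu$ is continuous for each $u\in H^m$ by \eqref{wbound} and interpolation. Now $\mathcal R_N$ is the empirical cross-covariance of the independent elements $\Phi(\mu)$ and $W_F$. Its Hilbert--Schmidt norm is thus $\OP(N^{-1/2})$, and so is $\norm{\mathcal R_Nu_N}$.

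Combining Lemma~\ref{lem:coer}, \eqref{basic} and \eqref{decomp}, we find that with probability tending to one
\[
\tfrac c2\,\delta_N\le\norm{\K_Nu_N}\le\OP(N^{-1/2})+O(\delta_N^{1+\gamma}).
\]
Since $\delta_N\to0$, the last term can be absorbed on the left. Hence $\err(\hat T_N)\le\delta_N=\OP(N^{-1/2})$. Finally, Lemma~\ref{lem:mono} applied to $T_N^*$ and $S_i^*$ gives $\norm{G_i(\hat T_N)-F_i}_{L^2}\lesssim\delta_N$, uniformly in $i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
By the preceding proof and a second moment bound for $N^{-1}\sum_iF_i$, both $N^{-1}\sum_iG_i(\hat T_N)-\bar F$ and $T_N^*-T_0$ are $\OP(N^{-1/2})$ in $L^2$. Replacing $\hat T_N$ by $T_N^*$ does not change $\Delta_N$. Since $T_0$ is not constant, the distance from $f$ to the span of $T$ and the constant fields is a Lipschitz function of $(f,T)$ near $(\bar F,T_0)$. Both claims follow.
\end{proof}

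\begin{proof}[Proof of Theorem~\ref{thm:convex}]
The functional $h$ is an average of suprema of linear functionals, so $J$ is convex. By independence,
\[
J(T)=\E\Big[\max_{\pi\in\Pi(\mu,\nu)}\int\ip{T(x)}y\diff\pi-\int\ip TF\diff\mu\Big]\ge0,
\]
with equality exactly when $(T,F)\#\mu$ is almost surely an optimal coupling. This is the case if $T=aT_0+b$ on $\Omega$.

Conversely, let $J(T)=0$. Almost surely, $F\circ T^{-1}$ then agrees $T\#\mu$-a.e.\ with the gradient of a convex function. By Alexandrov's theorem, that gradient has a symmetric derivative at almost every point of its domain. At such a point, if it is a density point of the set of agreement, the two derivatives coincide. So $DF\,(DT)^{-1}$ is symmetric $\mu$-a.e., and hence so is $DT\,DF$. Lemma~\ref{lem:rigid} gives $T=aT_0+b$ on $\Omega$.

Both feasible sets in Algorithm 1 are compact in the uniform norm on $\Omega$, and the summands are bounded and uniformly Lipschitz in that norm. The uniform strong law therefore applies. The first criterion converges uniformly to a constant plus $\E\norm{\int(f-\bar F)\diff\mu}^2$. The map $\bar F$ is feasible, and by completeness it is the only minimiser of this limit. So $\tilde F_N\to\bar F$ uniformly, almost surely. The second criterion then converges uniformly to $J$ on $\T_{3,R}$. Every limit point of $\tilde T_N$ is thus a zero of $J$, which gives $\err(\tilde T_N)\to0$.
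\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $\Lambda(T)=\tr\{T\mathcal L(T^{-1})\}=\E\norm{T^{1/2}BT^{-1/2}}^2$. Every square matrix satisfies $\norm X^2=\tr(X^2)+\frac12\norm{X-X^\top}^2$, and $\tr(X^2)$ is invariant under similarity. Since $T_0B$ is symmetric,
\begin{equation}\label{balance}
\Lambda(T)-\Lambda(T_0)=\tfrac12\,\E\norm{T^{-1/2}(TB-B^\top T)T^{-1/2}}^2.
\end{equation}
The law of $(M,\Sigma)$ determines $\mathcal L$, because the support of $M$ spans $\Sym$. By \eqref{balance}, the regression matrix in any representation of this law minimises $\Lambda$. By \eqref{schur}, the only minimiser in $\Theta$ is $T_0$.

More precisely, the quadratic form $U\mapsto\E\norm{UB-B^\top U}^2$ on $\Sym$ has kernel $\R T_0$. So for $T\in\Theta$,
\[
\Lambda(T)-\Lambda(T_0)\gtrsim\min_{a\in\R}\norm{T-aT_0}^2\gtrsim\norm{T-T_0}^2.
\]
The last step holds because $\Theta$ is compact and $X\mapsto X/(\det X)^{1/d}$ is Lipschitz on a neighbourhood of $\Theta$.

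The cone in Algorithm 2 is the image of the positive semidefinite matrices $\sum_k\mathrm{vec}(C_k)\mathrm{vec}(C_k)^\top$ under a linear map, and it contains $\mathcal L$. It is closed, since the trace of such a matrix equals $\tr\mathcal L'(I)$. The unconstrained least squares estimator of $\mathcal L$ has error $\OP(N^{-1/2})$, because the design has a nonsingular second moment and the errors are conditionally centred with bounded variance. This remains true with $Y_iY_i^\top$ in place of $\Sigma_i$. Projection on the cone does not increase the error in the empirical norm, so $\norm{\hat{\mathcal L}-\mathcal L}=\OP(N^{-1/2})$. On $\Theta$, the function $\hat\Lambda-\Lambda$ has Lipschitz constant $O(\norm{\hat{\mathcal L}-\mathcal L})$. Since $\hat\Lambda(\hat T_N)\le\hat\Lambda(T_0)$,
\[
\norm{\hat T_N-T_0}^2\lesssim\Lambda(\hat T_N)-\Lambda(T_0)\lesssim\norm{\hat{\mathcal L}-\mathcal L}\,\norm{\hat T_N-T_0},
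\]
which gives the rate.

Finally, affine-invariant geodesics have the form $T_t=Z\,\mathrm{diag}(e^{t\lambda_1},\dots,e^{t\lambda_d})Z^\top$ with $Z$ invertible. Along such a curve,
\[
\hat\Lambda(T_t)=\sum_{k,i,j}e^{t(\lambda_i-\lambda_j)}\,(Z^\top C_kZ^{-\top})_{ij}^2
\]
is convex in $t$. The functions $v^\top T_tv$ and $v^\top T_t^{-1}v$ are also convex in $t$, and $\log\det T_t$ is affine. Hence $\Theta$ is geodesically convex as well.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AG} M. Abdelgalil and T. T. Georgiou (2026). A Ballantine-type factorization of diffeomorphisms. arXiv:2609.06180.
\bibitem{AF} R. A. Adams and J. J. F. Fournier (2003). \emph{Sobolev Spaces}, 2nd ed. Academic Press.
\bibitem{AmG} C. Amrouche and V. Girault (1994). Decomposition of vector spaces and application to the Stokes problem in arbitrary dimension. \emph{Czechoslovak Math. J.} 44, 109--140.
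\bibitem{Che} S. Chewi, T. Maunu, P. Rigollet and A. J. Stromme (2020). Gradient descent algorithms for Bures--Wasserstein barycenters. \emph{Conference on Learning Theory}.
\bibitem{CS} A. Christmann and I. Steinwart (2010). Universal kernels on non-standard input spaces. \emph{Advances in Neural Information Processing Systems} 23.
\bibitem{FL} K. O. Friedrichs and P. D. Lax (1971). Systems of conservation equations with a convex extension. \emph{Proc. Nat. Acad. Sci. USA} 68, 1686--1688.
\bibitem{GP1} L. Ghodrati and V. M. Panaretos (2022). Distribution-on-distribution regression via optimal transport maps. \emph{Biometrika} 109, 957--974.
\bibitem{GP2} L. Ghodrati and V. M. Panaretos (2022). Minimax rate for optimal transport regression between distributions. arXiv:2206.01447.
\bibitem{GP3} L. Ghodrati and V. M. Panaretos (2023). Transportation of measure regression in higher dimensions. arXiv:2305.17503.
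\bibitem{Gre} A. Gretton, O. Bousquet, A. Smola and B. Sch\"olkopf (2005). Measuring statistical dependence with Hilbert--Schmidt norms. \emph{Algorithmic Learning Theory}.
\bibitem{Gun} F. F. Gunsilius (2023). A condition for the identification of multivariate models with binary instruments. \emph{J. Econometrics} 235.
\bibitem{Hor} J. L. Horowitz (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. \emph{Econometrica} 64, 103--137.
\bibitem{KN} G. Kempf and L. Ness (1979). The length of vectors in representation spaces. In \emph{Algebraic Geometry}, Lecture Notes in Math. 732. Springer.
\bibitem{KZ} K. Kim and C. Zhu (2026). Kantorovich regression analysis of random distributions with mixed predictors. arXiv:2603.08511.
\bibitem{MBNW} T. Manole, S. Balakrishnan, J. Niles-Weed and L. Wasserman (2024). Plugin estimation of smooth optimal transport maps. \emph{Ann. Statist.} 52.
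\bibitem{Man} C. F. Manski (1983). Closest empirical distribution estimation. \emph{Econometrica} 51, 305--319.
\bibitem{McL} W. McLean (2000). \emph{Strongly Elliptic Systems and Boundary Integral Equations}. Cambridge University Press.
\bibitem{Moo} J. Mooij, D. Janzing, J. Peters and B. Sch\"olkopf (2009). Regression by dependence minimization and its application to causal inference in additive noise models. \emph{International Conference on Machine Learning}.
\bibitem{NP} W. K. Newey and J. L. Powell (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71, 1565--1578.
\bibitem{Osb} E. E. Osborne (1960). On pre-conditioning of matrices. \emph{J. ACM} 7, 338--345.
\bibitem{SU} P. Stefanov and G. Uhlmann (2009). Linearizing non-linear inverse problems and an application to inverse backscattering. \emph{J. Funct. Anal.} 256, 2842--2866.
\bibitem{UC} T. Uscidda and M. Cuturi (2023). The Monge gap: a regularizer to learn all transport maps. \emph{International Conference on Machine Learning}.
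\bibitem{Vil} C. Villani (2009). \emph{Optimal Transport: Old and New}. Springer.
\end{thebibliography}

\end{document}
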